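\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumitem,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\mathsf{SW}}
\renewcommand{\d}{\mathsf{d}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rl}{\mathcal{R}_\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Polynomial-time escape from a global minimum and the limits of
uniform-in-time concentration in two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a two-layer network of width $N$, trained by online stochastic
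gradient descent (SGD) with square loss and ridge coefficient $\lambda>0$, follows
its mean-field limit. The step size is of order $1/N$ and one unit of time is $N$
iterations. We assume labels bounded by $A$, an activation bounded by $B$ with
bounded gradient and Lipschitz parameter gradient (constant $L_\theta$ in the
parameter), and $T_1$ inequalities for the data and the initialization. The
predictions converge uniformly in time throughout this class if and only if
$\lambda\ge(A+B)L_\theta$. For smaller $\lambda$ they converge on horizons $o(N)$,
provided the mean-field flow asymptotically minimizes the regularized risk. Our
main result is that the exponent of this horizon is optimal. For each such
$\lambda$ we construct an activation, a data law and an atomic initial law, all
independent of $N$, such that the initial law is a \emph{global minimizer} and yet,
with probability tending to one, the excess risk of SGD is of order one at a
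deterministic time $N^{1+o(1)}$. For a suitable $\mathcal C^\infty$ activation, the
same happens by time $N^{2+o(1)}$.
\end{abstract}

\section{Introduction}

Mean-field theory replaces the training of a wide two-layer network by a
deterministic flow of probability measures~\cite{MMN,CB}. Its convergence theorems
concern large times, so their use at finite width depends on how long the
approximation lasts.

Consider i.i.d.\ data $(x_k,y_k)\in\R^d\times\R$ with law $\Pi$ and an
\emph{activation} $\sigma_*:\R^D\times\R^d\to\R$. A probability measure $\mu$ on
$\R^D$ has a predictor, a regularized risk and an \emph{excess risk}:
\[
 \hat y_\mu(x)=\langle\sigma_*(\cdot,x),\mu\rangle,\quad
 \Rl(\mu)=\tfrac12\E_\Pi\big[(y-\hat y_\mu(x))^2\big]
   +\tfrac\lambda2\langle|\cdot|^2,\mu\rangle,\quad
 \Ex(\mu)=\Rl(\mu)-\inf\Rl .
\]
A network $\theta\in(\R^D)^N$ corresponds to
$\mu_\theta=\frac1N\sum_i\delta_{\theta^i}$. Its neurons are drawn independently
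from $\mu_0$ and trained by \emph{online} SGD with step $\gamma=\alpha/N$:
\begin{equation}\label{eq:SGD}
 \theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k
 +\gamma\big(y_{k+1}-\hat y_{\mu_{\theta_k}}(x_{k+1})\big)
 \nabla_\theta\sigma_*(\theta^i_k,x_{k+1}).
\end{equation}
On bounded time intervals, $\mu^N_t=\mu_{\theta_{\lfloor Nt\rfloor}}$ converges to
the law $\bar\mu_t$ of the solution of
\begin{equation}\label{eq:MF}
 \dot{\bar\theta}_t=\alpha G_\lambda(\bar\theta_t,\bar\mu_t),\quad
 \bar\theta_0\sim\mu_0,\qquad
 G_\lambda(w,\mu)=\E_\Pi\big[(y-\hat y_\mu(x))\nabla_\theta\sigma_*(w,x)\big]-\lambda w .
\end{equation}

Guillin, Nectoux and Stos~\cite{GNS} proved that $\mu^N_t$ concentrates around
$\bar\mu_t$ \emph{uniformly in $t$} when $\lambda>(A+B)L_\theta+M^2$ and $N$ is
large; the constants are those of Section~\ref{sec:assumptions}. With less
regularization the flow may approach a saddle, which noise can leave quickly. One
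might therefore hope to replace strong regularization by the assumption that the
flow reaches a \emph{global} minimum. The network can then only change its
predictions by increasing its risk. Small-noise theory~\cite{FW} suggests that this
takes a time exponential in $N$.

We show that it can take an almost linear time. Under the regularity assumptions
of~\cite{GNS}, and with $\lambda_c=(A+B)L_\theta$, our results are as follows.
\begin{itemize}
\item Uniform concentration holds for $\lambda>\lambda_c$, and the predictions still
converge uniformly at $\lambda=\lambda_c$. For every $\lambda>0$, they converge on
horizons $o(N)$ if $\Ex(\bar\mu_t)\to0$
(Propositions~\ref{prop:above} and~\ref{prop:horizon}).
\item For every $\lambda\in(0,\lambda_c)$ there is a fixed problem, initialized at
an atomic global minimizer, for which SGD has excess risk of order one at time
$N^{1+o(1)}$, with probability tending to one (Theorem~\ref{thm:main}).
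\item Smoothness does not restore an exponential horizon. There is such a problem
with all derivatives of $\sigma_*$ bounded, where the escape occurs by time
$N^{2+o(1)}$ (Theorem~\ref{thm:smooth}).
\end{itemize}
The two propositions use standard arguments and provide the matching bounds. The
two theorems are the main contribution.

The construction has two ingredients. The first is a \emph{gear train}. The neurons
form groups of masses $2^{-j-1}$, each carrying an angle, and the square loss makes
group $j$ turn $2^{4j-4}$ times for each turn of group $j-2$. Half a turn of group
$0$ or $1$ raises the risk by a constant. The second is a \emph{motor} on each
group, which converts sampling noise into a weak drift of its angle. At width $N$,
the motor of a group of index $J\asymp\sqrt{\log N}$ is strong enough to turn that
group. The gears then transmit its motion to group $0$ or $1$. No rare event is
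involved.

\paragraph{Related works.}
For full-batch training without ridge, Glasgow and Bruna~\cite{GB} obtain
uniform-in-time polynomial rates when the limiting loss decays faster than
$t^{-2}$. Wang and Yang~\cite{WY} show that slower decay allows logarithmic rates.
They also observe that convergence itself cannot fail when the limiting loss tends
to zero, because the loss is monotone. Proposition~\ref{prop:horizon}(i) adapts that
argument to SGD, and Theorem~\ref{thm:main} shows where it stops. Both papers use
the positivity of the Gauss--Newton part of the Hessian, which is how we remove the
term $M^2$ from the condition of~\cite{GNS}. Exponentially long horizons are known
for some metastable particle systems with independent Brownian noises~\cite{Mon}.

Each ingredient has a precedent. In the ``$k$-phase motor'' of Li, Wang and
Arora~\cite{LWA}, gradient noise drives SGD around a circle of minimizers, at no
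cost in risk; see also the Brownian gyrator of~\cite{FR}. Our chain of couplings is
a trigonometric relative of Nesterov's Chebyshev--Rosenbrock function~\cite{Jarre}.
Gaining height along an almost critical set is the idea behind the counterexamples
to Sard's theorem of Whitney~\cite{Whitney} and, in infinite dimension,
Kupka~\cite{Kupka}. R\'ios-Zertuche~\cite{RZ} used it against the subgradient method
for Lipschitz functions. To our knowledge, a polynomial-time escape from the global
minimum of a fixed ridge-regularized mean-field problem has not been exhibited
before.

\medskip
Section~\ref{sec:main} gives the assumptions and the statements, which are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:smooth} treats smooth activations.

\paragraph{Notation.}
We write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$ and
$\|\theta\|_p=(\sum_i|\theta^i|^p)^{1/p}$. The symbol $\E_k$ is the conditional
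expectation given $\theta_0$ and the first $k$ data points, and
$\Delta X=X_{k+1}-X_k$. Constants $c,C>0$ may depend on the learning problem, but
not on $N$, on time, or on the group index $j$. A \emph{discrepancy} $\d$ is one of
\[
 \d_\varphi(\mu,\nu)=|\langle\varphi,\mu-\nu\rangle|,\qquad \W_1,\qquad \SW_1,\qquad
 \d_\Pi(\mu,\nu)=\|\hat y_\mu-\hat y_\nu\|_{L^2(\Pi)} .
\]
Here $\varphi$ is $1$-Lipschitz, $\W_1$ is the Wasserstein distance, and $\SW_1$ is
its average over one-dimensional projections. The first three are those
of~\cite{GNS}. Under (A1) below, all four are at most $(1\vee M)\W_1$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}\label{sec:assumptions}

We use the hypotheses of~\cite{GNS}, in their $T_1$ version.
\begin{enumerate}[label=(A\arabic*),font=\bfseries]
\item $\sigma_*$ is $\mathcal C^1$, $|\sigma_*|\le B$ and
$|\nabla_{(\theta,x)}\sigma_*|\le M$.
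\item $|y|\le A$ almost surely.
\item $\nabla_\theta\sigma_*$ is $L_x$-Lipschitz in $x$ and $L_\theta$-Lipschitz in
$\theta$.
\item $\mu_0$ and $\Pi$ satisfy a $T_1$ transportation inequality.
\end{enumerate}
By the Bobkov--G\"otze theorem~\cite{BG}, (A4) means that under either law, for some
$C$,
\begin{equation}\label{eq:BG}
 \E\big[e^{g-\E g}\big]\le e^{C\|g\|_{\mathrm{Lip}}^2}
 \quad\text{for all Lipschitz } g .
\end{equation}
This holds for compactly supported laws, and it implies finite moments of all
orders. Throughout, $\lambda>0$ and $\lambda_c=(A+B)L_\theta$.

\subsection{Upper bounds}

Let $\bar\mu^N_t$ be the empirical measure of $N$ independent samples from
$\bar\mu_t$.

\begin{proposition}\label{prop:above}
Assume (A1)--(A4) and $\lambda>\lambda_c$. There exist $C,N_0$ such that, for every
discrepancy $\d$ and all $N\ge N_0$, $t\ge0$, $\varepsilon\in(0,1)$, with
probability at least $1-\varepsilon$,
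\[
 \d(\mu^N_t,\bar\mu_t)\le\E\big[\d(\bar\mu^N_t,\bar\mu_t)\big]
 +C\sqrt{\log(2/\varepsilon)/N}.
\]
\end{proposition}

The first term is the i.i.d.\ sampling error. It is at most $B/\sqrt N$ for
$\d=\d_\Pi$.

\begin{proposition}\label{prop:horizon}
Assume (A1)--(A4).
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\Ex(\bar\mu_t)\to0$ as $t\to\infty$ and $T_N=o(N)$, then
$\sup_{t\le T_N}\E[\d_\Pi(\mu^N_t,\bar\mu_t)^2]\to0$.
\item If $\Ex(\mu_0)=0$, then $\bar\mu_t=\mu_0$ and
$\E[\d_\Pi(\mu^N_t,\bar\mu_t)^2]\le C(1+t)/N$ for all $t$.
\item If $\lambda=\lambda_c$, then $\sup_{t\ge0}\E[\d_\Pi(\mu^N_t,\bar\mu_t)^2]\to0$.
\end{enumerate}
\end{proposition}

\subsection{Escape from a global minimizer}

\begin{theorem}\label{thm:main}
Let $A\ge0$, let $B,M,L_x,L_\theta,\alpha>0$, and let $0<\lambda<\lambda_c$. There
exist an activation $\sigma_*:\R^7\times\R\to\R$ and compactly supported laws
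$\Pi,\mu_0$, independent of $N$ and satisfying (A1)--(A4) with these constants,
together with $c,C>0$ and deterministic times
\[
 t_N\le N e^{C\sqrt{\log N}},
\]
such that:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\mu_0$ is a global minimizer of $\Rl$, and $\bar\mu_t=\mu_0$ for all $t\ge0$;
\item with probability tending to one as $N\to\infty$,
\[
 \Ex(\mu^N_{t_N})\ge c\qquad\text{and}\qquad \d(\mu^N_{t_N},\bar\mu_{t_N})\ge c
\]
for all four discrepancies, $\varphi$ being one of the coordinate functions.
\end{enumerate}
\end{theorem}

\begin{remark}
The escape is caused by the sampling of the data. Gradient descent on the population
risk, with the same initialization, step and large width, has expected excess risk
at most $B^2/(2N)$ at all times: see~\eqref{eq:descent}, whose last term then
vanishes.

The theorem is a worst-case statement. The activation is built for the purpose and
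is not a standard unit $a\sigma(w\cdot x+b)$. The law $\mu_0$ is purely atomic, so
it satisfies $T_1$ but not $T_2$. We make no claim for Gaussian initialization.
\end{remark}

\paragraph{Consequence for the network output.}
Fix constants as in Theorem~\ref{thm:main} and any $\lambda>0$. Then
$\sup_{t\ge0}\E[\d_\Pi(\mu^N_t,\bar\mu_t)^2]\to0$ for every problem satisfying
(A1)--(A4) if and only if $\lambda\ge\lambda_c$. For $\lambda<\lambda_c$, among the
problems with $\Ex(\bar\mu_t)\to0$, convergence on $[0,N^a]$ always holds when
$a<1$ and can fail when $a>1$.

\section{Proofs}\label{sec:proofs}

In all proofs, $N$ is assumed large enough.

\subsection{SGD dynamics and upper bounds}

For $(x,y)$ in the support of $\Pi$, let
$f_{x,y}(\theta)=\frac N2(y-\hat y_{\mu_\theta}(x))^2+\frac\lambda2\|\theta\|_2^2$.
One step of~\eqref{eq:SGD} is the map
$\Phi_{x,y}=\mathrm{id}-\gamma\nabla f_{x,y}$. The average of $f_{x,y}$ is
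$f(\theta)=N\Rl(\mu_\theta)$. By (A1)--(A3), $\nabla f_{x,y}$ is $L$-Lipschitz with
$L=\lambda+\lambda_c+M^2$, and $\|\nabla f_{x,y}-\nabla f\|_2^2\le CN$.

Let $\bar\theta_t=(\bar\theta^i_t)_{i\le N}$ now denote the solutions
of~\eqref{eq:MF} started at the $\theta^i_0$, and let
$\bar\mu^N_t=\mu_{\bar\theta_t}$. Both $|\theta^i_k|$ and $|\bar\theta^i_t|$ stay
below $|\theta^i_0|+(A+B)M/\lambda$.

\begin{lemma}\label{lem:step}
The map $\Phi_{x,y}$ is $\varrho$-Lipschitz for $\|\cdot\|_2$, where
$\varrho^2=1-2\gamma(\lambda-\lambda_c)+\gamma^2L^2$. Moreover,
$\E\|\theta_{\lfloor Nt\rfloor}-\bar\theta_t\|_2^2$ is at most $Ce^{Ct}$, and at
most $C$ if $\lambda>\lambda_c$.
\end{lemma}

\begin{proof}
Let $\hat y,\hat y'$ be the outputs of $\theta,\theta'$ at $x$. We have
$\frac12(\hat y'-y)^2\ge\frac12(\hat y-y)^2+(\hat y-y)(\hat y'-\hat y)$. By (A3),
$N(\hat y'-\hat y)$ is within $\frac{L_\theta}2\|\theta'-\theta\|_2^2$ of its
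linearization at $\theta$. Since $|\hat y-y|\le A+B$,
\[
 f_{x,y}(\theta')\ge f_{x,y}(\theta)+\nabla f_{x,y}(\theta)\cdot(\theta'-\theta)
 +\tfrac12(\lambda-\lambda_c)\|\theta'-\theta\|_2^2 .
\]
Add the inequality with $\theta,\theta'$ exchanged and expand
$\|\Phi_{x,y}(\theta)-\Phi_{x,y}(\theta')\|_2^2$. This gives the first claim, which
passes to the average $\bar\Phi=\mathrm{id}-\gamma\nabla f$.

The $i$-th component of $\bar\Phi(\bar\theta_{k/N})-\bar\theta_{(k+1)/N}$ is
\[
 \alpha\int_{k/N}^{(k+1)/N}\big(G_\lambda(\bar\theta^i_{k/N},\bar\mu^N_{k/N})
 -G_\lambda(\bar\theta^i_t,\bar\mu_t)\big)\,dt .
\]
Its mean square is at most $C\gamma^2/N$. Indeed, $G_\lambda$ is Lipschitz for
$|\cdot|$ and $\d_\Pi$, the speed of $\bar\theta^i$ is at most $C(1+|\theta^i_0|)$,
and $\E[\d_\Pi(\bar\mu^N_t,\bar\mu_t)^2]\le B^2/N$. The noise
$\theta_{k+1}-\bar\Phi(\theta_k)$ is conditionally centered, with squared norm at
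most $C\gamma$. Hence $u_k=\E\|\theta_k-\bar\theta_{k/N}\|_2^2$ satisfies $u_0=0$ and
$u_{k+1}\le(\varrho\sqrt{u_k}+C\gamma)^2+C\gamma$. The right side is at most
$(1+C\gamma)u_k+C\gamma$, and at most $(1-c\gamma)u_k+C\gamma$ if
$\lambda>\lambda_c$. Iterate, and use the speed bound between grid times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Here $\varrho\le1-c\gamma$. Let $k=\lfloor Nt\rfloor$ and
$g(\theta)=\d(\mu_\theta,\bar\mu_t)$, which is $C/N$-Lipschitz for $\|\cdot\|_1$. By
Lemma~\ref{lem:step},
$\E g(\theta_k)\le\E[\d(\bar\mu^N_t,\bar\mu_t)]+C/\sqrt N$. We now bound the
influence of each independent input on $g(\theta_k)$.

Moving the $l$-th data point by a distance $h$ moves $\theta_l$ by at most
$Ch/\sqrt N$ in $\|\cdot\|_2$. It therefore changes $g(\theta_k)$ by at most
$C\varrho^{k-l}h/N$.

Now move $\theta^1_0$ by $h$. The two trajectories stay within $h$ in
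$\|\cdot\|_2$. Let $\zeta_l$ be their $\ell^2$ distance at step $l$, restricted to
neurons $2,\dots,N$. Changing these neurons first and the first neuron afterwards
gives $\zeta_{l+1}\le\varrho\zeta_l+\gamma M^2h/\sqrt N$. Thus
$\zeta_l\le Ch/\sqrt N$, the $\ell^1$ distance is at most $Ch$, and $g(\theta_k)$
changes by at most $Ch/N$. The same holds for each $\theta^i_0$.

The squares of these Lipschitz constants sum to at most $C/N$.
Applying~\eqref{eq:BG} to one variable at a time shows that $g(\theta_k)$ is
sub-Gaussian with variance proxy $C/N$. Chernoff's bound concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
The identity
$\frac12\Rl(\mu)+\frac12\Rl(\nu)-\Rl(\frac{\mu+\nu}2)=\frac18\d_\Pi(\mu,\nu)^2$ gives
\begin{equation}\label{eq:convex}
 \d_\Pi(\mu,\nu)^2\le4\Ex(\mu)+4\Ex(\nu).
\end{equation}
Sampling $N$ neurons from a measure raises its risk by at most $B^2/(2N)$ on
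average. Also, for $\gamma L\le1$, Taylor's inequality gives
$\E_kf(\theta_{k+1})\le f(\theta_k)+C\gamma^2N$. Thus
\begin{equation}\label{eq:descent}
 \E[\Ex(\mu^N_0)]\le\Ex(\mu_0)+\frac{B^2}{2N},\qquad
 \E_k[\Ex(\mu_{\theta_{k+1}})]\le\Ex(\mu_{\theta_k})+\frac C{N^2}.
\end{equation}
For fixed $T$, Lemma~\ref{lem:step} shows that
\begin{equation}\label{eq:finite}
 \sup_{t\le T}\E[\d_\Pi(\mu^N_t,\bar\mu_t)^2]\to0,\qquad
 \E[\Ex(\mu^N_T)]\to\Ex(\bar\mu_T).
\end{equation}

(i) Use~\eqref{eq:finite} up to time $T$ and \eqref{eq:convex}--\eqref{eq:descent}
afterwards. The upper limit of the supremum is then at most
$8\sup_{t\ge T}\Ex(\bar\mu_t)$. Let $T\to\infty$.

(ii) Let
$\Psi(w)=\E_\Pi[(\hat y_{\mu_0}(x)-y)\sigma_*(w,x)]+\frac\lambda2|w|^2$.
Differentiating $\Rl((1-h)\mu_0+h\delta_w)$ at $h=0$ gives
$\Psi(w)\ge\langle\Psi,\mu_0\rangle$ for all $w$. So $\mu_0$ is carried by the
minimizers of $\Psi$, where $G_\lambda(\cdot,\mu_0)=-\nabla\Psi$ vanishes. Hence
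$\bar\mu_t=\mu_0$, and \eqref{eq:convex}--\eqref{eq:descent} give the bound.

(iii) Now $f$ is convex. A minimizer $\theta^*$ satisfies $\|\theta^*\|_2^2\le CN$,
because $f(\theta^*)\le f(0)$, and $\Ex(\mu_{\theta^*})\le B^2/(2N)$, by sampling.
Expanding the square and using convexity,
\[
 \E\|\theta_{k+1}-\theta^*\|_2^2\le\E\|\theta_k-\theta^*\|_2^2
 -2\alpha\,\E[\Ex(\mu_{\theta_k})]+C/N .
\]
Let $T\ge1$ be an integer. Since $\E\|\theta_k-\theta^*\|_2^2\le CN$, any $NT$
consecutive indices include one with $\E[\Ex(\mu_{\theta_k})]\le C/T+C/N$.
By~\eqref{eq:descent}, $\E[\Ex(\mu^N_t)]\le C/T+CT/N$ for all $t\ge T$.
By~\eqref{eq:finite}, $\Ex(\bar\mu_t)\le C/T$ for these $t$. Use
\eqref{eq:finite} up to time $T$ and~\eqref{eq:convex} afterwards, then let
$N\to\infty$ and $T\to\infty$.
\end{proof}

\subsection{Construction of the example}\label{sec:construction}

Choose $B'\in(0,B)$ and $\kappa>0$ such that $R=A+B'$ satisfies
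$\lambda e^{\kappa/2}<RL_\theta$. We work with a rescaled parameter
\[
 \vartheta=(\zeta,z,v)\in\mathbb C\times\mathbb C\times\R^3\simeq\R^7,
 \qquad z=re^{\ii\phi}.
\]
The argument of $\zeta$ labels the gear, $\phi$ is its angle, and $v$ is its motor.
For $j\ge0$ set
\[
 p_j=2^{-j-1},\qquad \epsilon_j=2^{2j-j^2},\qquad n_j=2^{(j-5)^2},
\]
and for $j\ge2$ set $b_j=2^{4j-4}=2^{j^2-(j-2)^2}$. Note that
$b_{j+2}\epsilon_{j+2}=16\epsilon_j$.

Fix a smooth $\omega:\R\to[0,1]$ equal to $1$ on $[-\frac1{20},\frac1{20}]$ and to
$0$ outside $[-\frac1{10},\frac1{10}]$. The cutoffs
\[
 \chi_j=\omega(|\zeta|-1)\,\omega(r-1)\,
 \omega\big((j+1)^2(\arg\zeta-\tfrac1{j+1})\big)
\]
have disjoint supports, and their derivatives of order $l$ are $O((j+1)^{2l})$.

\emph{Motors.} Let $\ee=(1,1,1)/\sqrt3$, $\Omega w=\ee\times w$ and
$H=\operatorname{diag}(1,2,3)$. The rotations $O_a=e^{-a\Omega}$ fix $\ee$ and are
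$2\pi$-periodic in $a$. Define
\[
 V(w)=\tfrac12\omega(\tfrac{|w|}{20})\,w\cdot Hw,\qquad
 q(v)=\omega(\tfrac{|v|}{20})\,\ee\cdot v,\qquad
 U(\vartheta)=\sum_{j\ge0}\chi_j\,n_j^{-2}\,V(n_jO_{n_j\phi}v).
\]
The map $(a,w)\mapsto V(O_aw)$ has bounded derivatives of all orders, and
$n_j\ge c(j+1)^2$. Hence the $j$-th term of $U$ has derivatives of order $l\le2$
bounded by $Cn_j^{l-2}$. The series converges in $\mathcal C^1$. Since the supports
are disjoint, $\nabla U$ is Lipschitz.

\emph{Gears.} Let
\[
 h_j=\sqrt{\epsilon_j}\Big(\frac{\chi_j}{p_j}e^{\ii\phi}-1\Big)\quad(j=0,1),\qquad
 h_j=\sqrt{\epsilon_j}\Big(\frac{\chi_j}{p_j}e^{\ii\phi}
   -\frac{\chi_{j-2}}{p_{j-2}}e^{\ii b_j\phi}\Big)\quad(j\ge2),
\]
\[
 F(\vartheta,x)=\sum_{j\ge0}\Big(2^{-j}\chi_j\,q(v)\cos((2j+1)x)
 +\Re\big(h_j(\vartheta)e^{-\ii(2j+2)x}\big)\Big).
\]
Each derivative of this series converges absolutely and uniformly, so $F$ is smooth
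with all derivatives bounded.

\emph{The learning problem.} Let
$K(r)=\frac\lambda\kappa(e^{\kappa(1-r^2)/2}-1)$ and
\[
 S(\vartheta,x)=K(|\zeta|)+K(r)+\eta\big(U(\vartheta)+F(\vartheta,x)\big).
\]
The first two terms have a Hessian of norm at most $\lambda e^{\kappa/2}$. Fix
$\eta>0$ so small that $\nabla_\vartheta S$ is $RL_\theta$-Lipschitz in $\vartheta$.
For $\beta>0$, put
\[
 \theta=R\sqrt\beta\,\vartheta,\qquad \sigma_*(\theta,x)=B'+R\beta\,S(\vartheta,x).
\]
Under $\Pi$, $x$ is uniform on $[0,2\pi]$ and $y=-A$. Under $\mu_0$,
$\vartheta=(e^{\ii/(j+1)},1,0)$ with probability $p_j$.

It remains to choose $\beta$. First fix $\delta\in(0,\frac1{100}]$, depending only on
$\lambda$ and $\eta$, as specified in the proof of Lemma~\ref{lem:motor}. Then take
$\beta$ small enough for Lemma~\ref{lem:admissible} and for
\begin{equation}\label{eq:beta}
 \beta\|S\|_\infty\le\delta,\qquad
 (1+\beta\|S\|_\infty)\,e^{\kappa(1-(1+\delta/2)^2)/2}<1<
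 (1-\beta\|S\|_\infty)\,e^{\kappa(1-(1-\delta/2)^2)/2}.
\end{equation}

\begin{lemma}\label{lem:admissible}
For small $\beta$, (A1)--(A4) hold with the prescribed constants. Moreover
$\hat y_{\mu_0}\equiv B'$ and $\mu_0$ minimizes $\Rl$.
\end{lemma}

\begin{proof}
The gradient $\nabla_\theta\sigma_*=\sqrt\beta\,\nabla_\vartheta S$ is
$L_\theta$-Lipschitz in $\theta$. The functions $\sigma_*-B'$,
$\nabla_{(\theta,x)}\sigma_*$ and $\partial_x\nabla_\theta\sigma_*$ are uniformly
$O(\sqrt\beta)$. Both laws have compact support. This gives (A1)--(A4).

Since $F$ has mean zero in $x$, viewing $\vartheta$ as a function of $\theta$ we have
\[
 \Rl(\mu)=\frac{R^2}2
 +R^2\beta\Big\langle K(|\zeta|)+K(r)+\eta U+\frac\lambda2|\vartheta|^2,\mu\Big\rangle
 +\frac{R^2\beta^2}2\,\E_\Pi\big[\langle S(\cdot,x),\mu\rangle^2\big].
\]
The function $K(r)+\frac\lambda2r^2$ is minimal at $r=1$, and $U\ge0$ vanishes at
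$v=0$. So $\mu_0$ minimizes the middle term. The functions $K$, $U$ and $q$ vanish at
the atoms of $\mu_0$, and $\langle h_j,\mu_0\rangle=0$. So
$\langle S(\cdot,x),\mu_0\rangle=0$, and $\mu_0$ minimizes the last term as well.
\end{proof}

\subsection{Dynamics of the gears}

In the rescaled variable, one SGD step with input $x$ applies to every neuron the map
\[
 \vartheta\mapsto(1-\gamma\lambda)\vartheta-\gamma\rho\nabla_\vartheta S(\vartheta,x),
 \qquad \rho=1+\beta\langle S(\cdot,x),\mu_{\theta_k}\rangle\in[1-\delta,1+\delta].
\]
\emph{Gear $j$} is the trajectory $\vartheta_j=(\zeta_j,r_je^{\ii\phi_j},v_j)$ of the
$j$-th atom under these maps. We omit the time index $k$ and mark the value at time
$k+1$ by a prime. The angle $\phi_j$ is lifted to $\R$ and starts at $0$.

Let $m_jp_j$ be the fraction of neurons initialized at the $j$-th atom. All these
neurons follow gear $j$. Set $m_{-1}=m_{-2}=1$, and define
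\[
 \psi_j=\phi_j\ \ (j=0,1),\qquad \psi_j=\phi_j-b_j\phi_{j-2}\ \ (j\ge2),\qquad
 a_j=\beta\eta^2\,2^{3j-j^2},\qquad \varsigma_j=2^{4j-j^2/2},
\]
\[
 \Gamma(w)=\Omega w\cdot Hw=\tfrac1{\sqrt3}(w_1w_2+w_2w_3-2w_1w_3).
\]

\begin{lemma}\label{lem:reduced}
For all $j$ and at all times, $\arg\zeta_j=\frac1{j+1}$ and
$|\zeta_j|,r_j\in[1-\delta,1+\delta]$. Moreover
\begin{equation}\label{eq:angle}
 \Delta\phi_j=\gamma r_j^{-2}(g^F_j+g^U_j)(1+O(\gamma)),
\end{equation}
where $g^F_j=-\eta\rho\,\partial_\phi F(\vartheta_j,x)$ and
$g^U_j=-\eta\rho\,\partial_\phi U(\vartheta_j)$, and
\begin{equation}\label{eq:link}
 |g^F_j|\le C\varsigma_j,\qquad
 \E_k[g^F_j]=a_j\big(16m_{j+2}\sin\psi_{j+2}-m_{j-2}\sin\psi_j\big).
\end{equation}
If $|v_j|\le1/n_j$ and $w=O_{n_j\phi_j}v_j$, then
\begin{equation}\label{eq:motor}
 g^U_j=\eta\rho\,n_j\Gamma(w),\qquad w'=O_{n_j\Delta\phi_j}\tilde w,\qquad
 \tilde w=w-\gamma(\lambda+\eta\rho H)w-\gamma\eta2^{-j}\xi\,\ee,
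\end{equation}
where $\xi=\rho\cos((2j+1)x)$ satisfies
$\E_k[\xi]=\frac12\beta\eta2^{-j}m_jp_j\,\ee\cdot w$.
\end{lemma}

\begin{proof}
Suppose the first assertion holds at time $k$. Near $\vartheta_j$ we have $\chi_j=1$
and the other cutoffs vanish, so $U+F$ does not depend on $\zeta$ or $r$ there. With
$\mathsf r(r)=r+\gamma\lambda r(\rho e^{\kappa(1-r^2)/2}-1)$, this gives
\[
 \zeta_j'=\mathsf r(|\zeta_j|)\,\zeta_j/|\zeta_j|,\qquad
 z_j'=e^{\ii\phi_j}\big(\mathsf r(r_j)+\ii\gamma(g^F_j+g^U_j)/r_j\big).
\]
The forces $g^F_j,g^U_j$ are uniformly bounded, so~\eqref{eq:angle} holds and
$r_j'=\mathsf r(r_j)+O(\gamma^2)$. By~\eqref{eq:beta}, $\mathsf r(r)-r\ge c\gamma$ on
$[1-\delta,1-\frac\delta2]$ and $\mathsf r(r)-r\le-c\gamma$ on
$[1+\frac\delta2,1+\delta]$. All steps are $O(\gamma)$, so the first assertion holds
at time $k+1$.

Only $h_j$ and $h_{j+2}$ contribute to $\partial_\phi F(\vartheta_j,x)$, through
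\[
 \partial_\phi h_j=\ii p_j^{-1}\sqrt{\epsilon_j}\,e^{\ii\phi_j},\qquad
 \partial_\phi h_{j+2}=-\ii p_j^{-1}b_{j+2}\sqrt{\epsilon_{j+2}}\,
   e^{\ii(\phi_{j+2}-\psi_{j+2})} .
\]
Both are $O(\varsigma_j)$. The empirical mean of $h_l$ is
\begin{equation}\label{eq:hhat}
 \hat h_l=\langle h_l,\mu_{\theta_k}\rangle
 =\sqrt{\epsilon_l}\,e^{\ii\phi_l}\big(m_l-m_{l-2}e^{-\ii\psi_l}\big).
\end{equation}
By orthogonality of the frequencies in $x$,
\[
 \E_k[g^F_j]=-\frac{\beta\eta^2}2\sum_{l\in\{j,j+2\}}
 \Re\big(\overline{\hat h_l}\,\partial_\phi h_l\big)
 =\frac{\beta\eta^2}{2p_j}\big(b_{j+2}\epsilon_{j+2}m_{j+2}\sin\psi_{j+2}
 -\epsilon_jm_{j-2}\sin\psi_j\big),
\]
which is~\eqref{eq:link}. Finally, for $|v|\le1/n_j$ we have
$U=\frac12w\cdot Hw$, $q=\ee\cdot v=\ee\cdot w$ and $\partial_\phi w=-n_j\Omega w$.
Applying $O_{n_j\phi_j}$ to the update of $v_j$ gives~\eqref{eq:motor}.
Orthogonality gives $\E_k[\xi]$.
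\end{proof}

We now select the driving gear. Put
\[
 \ell=\log N,\qquad \gamma_j=4^{-j}\gamma,\qquad s_j=n_j\gamma_j,\qquad
 J=\min\{j:\ s_j\ge\ell a_j\}.
\]
Here $s_j$ is the scale of the motor force on gear $j$, and $a_j$ that of the
coupling force. The train in use is $I=\{0\le j\le J:\ j\equiv J\bmod2\}$. Its first
gear is $\iota=\min I\in\{0,1\}$. Having two interleaved trains lets us avoid gear
$J-1$, where the two forces may be comparable.

The quadratic form
\[
 Q(w)=\frac1{\sqrt3}\Big(\frac{w_1w_2}{2\lambda+3\eta}+\frac{w_2w_3}{2\lambda+5\eta}
 -\frac{2w_1w_3}{2\lambda+4\eta}\Big)
\]
satisfies $\nabla Q(w)\cdot(\lambda+\eta H)w=\Gamma(w)$. By strict convexity of
$s\mapsto1/s$, the constant $\tau=\frac12\eta^3Q(\ee)$ is positive. We set
\[
 k_N=\Big\lceil\frac{\pi\,2^{J^2-\iota}}{\tau\gamma s_J}\Big\rceil,\qquad t_N=k_N/N .
\]

\begin{lemma}\label{lem:scales}
As $N\to\infty$:
\begin{enumerate}[label=\normalfont(\alph*)]
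\item $J^2\asymp\ell$ and $k_N\le N^4$;
\item $\ell a_J\le s_J\le2^{4J}\ell a_J$, and $s_j\le b_js_{j-2}$ for $j\ge2$;
\item $\max_{j\le J-2}\ell^2s_j/a_j\to0$;
\item $\max_{j\le J}\ell^4n_js_j\to0$;
\item $\max_{j\le J}\gamma\varsigma_j/a_j\to0$.
\end{enumerate}
In addition, $t_N\le Ne^{C\sqrt\ell}$.
\end{lemma}

\begin{proof}
We have $s_j/a_j=\gamma n_j2^{j^2-5j}/(\beta\eta^2)$. Its binary logarithm is
$2j^2-15j-\log_2N$ plus a constant. This is convex in $j$, with increment $4j-17$
from $j-1$ to $j$. Hence $J^2\asymp\ell$, so that $2^J=N^{o(1)}$ exceeds every fixed
power of $\ell$. Minimality of $J$ and $n_j/n_{j-2}=2^{4j-24}$ give (b).

By convexity, the maxima in (c) and (d) are attained at an endpoint. At $j=0$ both
quantities are $O(\ell^4/N)$. At the other endpoints,
$s_{J-2}/a_{J-2}\le2^{21-4J}\ell$ and
$n_Js_J\le2^{4J}\ell\,n_Ja_J\le C\ell2^{-3J}$.

From (b) and $n_J\ge1$ we get the first inequality below, and the definition of
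$k_N$ gives the second:
\begin{equation}\label{eq:time}
 \gamma2^{J^2}\le C\ell2^{9J},\qquad t_N\le CN2^{J^2+2J}/n_J .
\end{equation}
The first implies (e), since $\gamma\varsigma_j/a_j\le C\gamma2^{J+J^2/2}$. The second
gives $t_N\le CN2^{12J}$, and hence the bounds on $t_N$ and $k_N$.
\end{proof}

Call a time \emph{regular} if $|m_j-1|\le\delta$ for all $j\le J+2$ and
$|v_j|^2\le\ell^2\gamma_j$ for all $j\in I$. Let $\mathcal T$ be the first time that
is not regular. By (d), $\ell^2\gamma_j\le n_j^{-2}$ for $j\le J$, so
\eqref{eq:motor} applies at regular times. By (b) and (c),
$\ell^2s_j\le C\varsigma_j$ for $j\in I$. Using also (e), we obtain at regular times
and uniformly in $j\in I$,
\begin{equation}\label{eq:regular}
 |g^U_j|\le C\ell^2s_j,\qquad |\Delta\phi_j|\le C\gamma\varsigma_j,\qquad
 \E_k[\Delta\phi_j]=\gamma r_j^{-2}\E_k[g^F_j+g^U_j]+o(\gamma a_j).
\end{equation}
The gears outside $I$ need no further control.

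\subsection{The gears do not slip}

We use the following standard consequence of Azuma's inequality.

\begin{lemma}\label{lem:barrier}
Let $X$ be a real adapted process with $X_0=0$, let $\mathcal S$ be a stopping time,
and let $\mathfrak d>0$ and $0<\mathfrak h\le\frac12$. Suppose that for
$k<\mathcal S$ we have $|\Delta X|\le\mathfrak h$ when $|X_k|\le2$, and
$\operatorname{sign}(X_k)\E_k[\Delta X]\le-\mathfrak d$ when $1\le|X_k|\le2$. Then
\[
 \P\Big(\max_{k\le n\wedge\mathcal S}|X_k|>2\Big)
 \le2n^2e^{-\mathfrak d/(4\mathfrak h^2)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the martingale with increments
$(\Delta X-\E_k[\Delta X])\mathbf 1_{\{k<\mathcal S,\,|X_k|\le2\}}$, which are
bounded by $2\mathfrak h$. Suppose $X$ first leaves $[-2,2]$ at time
$k\le n\wedge\mathcal S$, through the top. Let $l-1$ be the last earlier time at
which $X<1$. Then $X_l\le\frac32$, so
\[
 \mathcal M_k-\mathcal M_l\ge\tfrac12+\mathfrak d(k-l)\ge\sqrt{2\mathfrak d(k-l)} .
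\]
For fixed $l<k$, Azuma's inequality bounds the probability of this event by
$e^{-\mathfrak d/(4\mathfrak h^2)}$. Sum over $l$, $k$ and the two directions of exit.
\end{proof}

\begin{lemma}\label{lem:noslip}
With probability tending to one, $\mathcal T>k_N$ and $|\psi_j|\le2$ for all
$j\in I\setminus\{\iota\}$ and $k\le k_N$.
\end{lemma}

\begin{proof}
\emph{Masses.} Each $m_j$, $j\ge0$, has mean $1$ and variance at most $1/(Np_j)$.
The condition on the masses thus fails with probability $O(2^J/N)=o(1)$.

\emph{Motors.} Fix $j\in I$ and let $X=2|v_j|^2/(\ell^2\gamma_j)$. If $X\le2$,
then~\eqref{eq:motor} applies, with $|v_j|=|w|\le2^{-j}$ and $|v_j'|=|\tilde w|$.
Since $\rho H\ge0$ and $(\ee\cdot w)\E_k[\xi]\ge0$,
\begin{equation}\label{eq:energy}
 |\tilde w-w|\le C_*\sqrt{\gamma\gamma_j},\qquad
 \E_k\big[\Delta|v_j|^2\big]\le-2\gamma\lambda|v_j|^2+C_*\gamma\gamma_j .
\end{equation}
Here and below, $C_*$ depends only on $\lambda$ and $\eta$.
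Lemma~\ref{lem:barrier} applies with $\mathcal S=\infty$, $n=k_N$,
$\mathfrak d=\gamma\lambda$ and $\mathfrak h=C\sqrt\gamma/\ell$. The failure
probability is at most $2N^8e^{-c\ell^2}$. Summing over $j$ shows that
$\P(\mathcal T\le k_N)\to0$.

\emph{Couplings.} Fix $j\in I\setminus\{\iota\}$. By Lemma~\ref{lem:scales}(b) and
(c), $\ell^2(s_j+b_js_{j-2})=o(b_ja_{j-2})$. So at regular times,
\eqref{eq:link} and~\eqref{eq:regular} give, uniformly in $j$,
\[
 \frac{\E_k[\Delta\psi_j]}{\gamma b_ja_{j-2}}
 =-\frac{16m_j\sin\psi_j-m_{j-4}\sin\psi_{j-2}}{r_{j-2}^2}
 +\frac{a_j}{b_ja_{j-2}}\cdot
 \frac{16m_{j+2}\sin\psi_{j+2}-m_{j-2}\sin\psi_j}{r_j^2}+o(1).
\]
Here $a_j/(b_ja_{j-2})=64/b_j^2\le\frac14$, and every ratio $m/r^2$ lies in
$[0.97,1.04]$. If $\psi_j\in[1,2]$, then $\sin\psi_j\ge0.84$. Whatever the other
angles are, the right side is then at most
\[
 -16\cdot0.97\cdot0.84+1.04+\tfrac{17}4\cdot1.04+o(1)\le-1 .
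\]
The case $\psi_j\in[-2,-1]$ is symmetric. Apply Lemma~\ref{lem:barrier} to $\psi_j$
with $\mathcal S=\mathcal T$ and
\[
 \mathfrak d=\gamma b_ja_{j-2}\ge c\gamma2^{-j^2},\qquad
 \mathfrak h=C\gamma(\varsigma_j+b_j\varsigma_{j-2})\le C\gamma2^{10j-j^2/2}.
\]
Since $\mathfrak d/\mathfrak h^2\ge cN2^{-20J}=N^{1-o(1)}$, a union bound over $j$
concludes.
\end{proof}

\subsection{The motor turns}

\begin{lemma}\label{lem:motor}
Let $\Theta=\gamma s_Jk_N$. With probability tending to one,
$|\phi_J-\tau\Theta|\le\tau\Theta/5$ at time $k_N$.
\end{lemma}

\begin{proof}
Write $n=n_J$, $\phi=\phi_J$, $w=O_{n\phi}v_J$ and $\upsilon=n\Delta\phi$. We work at
a regular time, so $|w|\le\ell\sqrt{\gamma_J}$. The symbol $O_*$ indicates a constant
that depends only on $\lambda$ and $\eta$.

\emph{Step 1: the rotation of the frame is negligible.}
Lemma~\ref{lem:scales}(d) gives $n\sqrt\gamma\le2^J$. By~\eqref{eq:regular},
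\eqref{eq:link} and $a_J\le s_J$,
\[
 |\upsilon|\le C\sqrt\gamma\,2^J\varsigma_J=o(\sqrt\gamma/\ell),\qquad
 |\E_k[\upsilon]|\le C\gamma\ell^2ns_J=o(\gamma/\ell^2).
\]
By Taylor's formula and~\eqref{eq:energy},
\[
 Q(O_\upsilon\tilde w)-Q(\tilde w)=-\upsilon\,\nabla Q(w)\cdot\Omega w
 +O\big(|\upsilon|\,\ell\sqrt\gamma\,\gamma_J+\upsilon^2\ell^2\gamma_J\big).
\]
This quantity is $O(\ell\sqrt\gamma\,\gamma_J)$, and its conditional mean is
$o(\gamma\gamma_J)$.

\emph{Step 2: the corrected angle has an almost constant drift.} We have
$Q(\tilde w)-Q(w)=\nabla Q(w)\cdot(\tilde w-w)+Q(\tilde w-w)$. Insert
\eqref{eq:motor}, with $|\rho-1|\le\delta$, $\E_k[\xi]=O(2^{-J}|w|)$ and
$\E_k[\xi^2]=\frac12+O_*(\delta)$. The terms of $Q(\tilde w-w)$ that contain $w$ are
$O(\gamma^22^{-J}|w|)=o(\gamma\gamma_J)$. Together with Step~1, this gives
\[
 \E_k[\Delta Q(w)]=-\gamma\Gamma(w)+\tfrac12\eta^2Q(\ee)\gamma\gamma_J
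 +O_*\big(\delta\gamma(|w|^2+\gamma_J)\big).
\]
On the other hand, $a_J\le s_J/\ell$, so \eqref{eq:link}, \eqref{eq:motor}
and~\eqref{eq:regular} give
\[
 \E_k[\Delta\phi]=\gamma\eta n\Gamma(w)+O_*\big(\delta\gamma(n|w|^2+s_J)\big).
\]
Let $Z=\phi+\eta nQ(w)$ and $Y=n|w|^2$. The terms in $\Gamma$ cancel. Using
\eqref{eq:energy} for $Y$, we obtain
\[
 \big|\E_k[\Delta Z]-\tau\gamma s_J\big|\le C_*\delta\gamma(Y+s_J),\qquad
 \E_k[\Delta Y]\le-2\gamma\lambda Y+C_*\gamma s_J .
\]
We choose $\delta$ so that $C_*\delta(1+\frac{C_*}{2\lambda})\le\frac\tau{10}$. This
involves only $\lambda$ and $\eta$, as announced. The processes
$Z^\pm=\pm Z+\frac{C_*\delta}{2\lambda}Y$ start at $0$ and satisfy
\[
 \E_k[\Delta Z^\pm]\le\big(\pm\tau+\tfrac\tau{10}\big)\gamma s_J .
\]

\emph{Step 3: fluctuations.} At regular times,
$|\Delta Z^\pm|\le C(\gamma\varsigma_J+\ell\sqrt\gamma\,s_J)$. At time
$k_N\wedge\mathcal T$, the martingale part of $Z^\pm$ therefore has variance at most
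\[
 Ck_N(\gamma^2\varsigma_J^2+\ell^2\gamma s_J^2)
 \le C\Theta\,(4^J\varsigma_J^2+\ell^2s_J)=o(\Theta).
\]
By Chebyshev's inequality and Lemma~\ref{lem:noslip}, with probability tending to one
we have $\mathcal T>k_N$ and
$Z^\pm_{k_N}\le(\pm\tau+\frac\tau{10})\Theta+\sqrt\Theta$. On this event
$Z^\pm=\pm\phi+O(\ell^2s_J)=\pm\phi+o(1)$. Since $\Theta\to\infty$, the lemma
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:conclusion}

Lemma~\ref{lem:admissible} and Proposition~\ref{prop:horizon}(ii) give the
assumptions and part (i). Lemma~\ref{lem:scales} bounds $t_N$. For part (ii), consider
time $k_N$ on the events of Lemmas~\ref{lem:noslip} and~\ref{lem:motor}. The identity
$2^{-j^2}\psi_j=2^{-j^2}\phi_j-2^{-(j-2)^2}\phi_{j-2}$ telescopes along $I$. Since
$\iota^2=\iota$ and $b_j\ge16$,
\[
 \big|\phi_\iota-2^{\iota-J^2}\phi_J\big|\le2\sum_{l\ge1}16^{-l}=\frac2{15}.
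\]
Also $2^{\iota-J^2}\tau\Theta\to\pi$. Hence
$|\phi_\iota-\pi|\le\frac\pi5+\frac2{15}+o(1)<\frac\pi2$, and $\cos\phi_\iota\le0$.

By~\eqref{eq:hhat},
$|\hat h_\iota|=\sqrt{\epsilon_\iota}\,|m_\iota e^{\ii\phi_\iota}-1|\ge1$. The
component of $\hat y_{\mu^N_{t_N}}-B'$ at frequency $2\iota+2$ is
$R\beta\eta\Re(\hat h_\iota e^{-\ii(2\iota+2)x})$. Therefore
\[
 \d_\Pi(\mu^N_{t_N},\mu_0)\ge R\beta\eta/\sqrt2,
\]
and~\eqref{eq:convex} gives the lower bound on the excess risk.

Finally, the mean of $\Re z$ is $1$ under $\mu_0$ and at most
$(1+\delta)(1-m_\iota p_\iota)\le\frac45$ under $\mu^N_{t_N}$. For the corresponding
coordinate $\varphi$ of $\theta$, we get $\W_1\ge\d_\varphi\ge R\sqrt\beta/5$. The
distance $\SW_1$ is at least a constant multiple of the distance between the
barycenters, so it is bounded below too. \qed

\section{Extension to smooth activations}\label{sec:smooth}

The activation above has only a Lipschitz gradient, because the motors shrink as $j$
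grows. In fixed dimension, some lack of smoothness would be necessary. For a coercive
$\mathcal C^\infty$ objective, Sard's theorem provides an interval of regular values
between any two levels. By the argument of Lemma~\ref{lem:barrier}, SGD with bounded
noise needs $e^{c/\gamma}$ steps to cross that interval upwards. This obstruction
disappears for wide networks, where the number of gears in use can grow with $N$.

\begin{theorem}\label{thm:smooth}
Theorem~\ref{thm:main} holds with $\sigma_*\in\mathcal C^\infty(\R^7\times\R)$ having
bounded derivatives of all orders, if the bound on the times is replaced by
$t_N\le N^2e^{C\sqrt{\log N}}$.
\end{theorem}

\begin{proof}
In Section~\ref{sec:construction}, take
\[
 n_j=1\quad\text{for all }j,\qquad U(\vartheta)=\omega(r-1)\,V(O_\phi v),
\]
and then choose $\eta,\delta,\beta$ as before. All derivatives of $S$ are now bounded.
The function $U$ is still nonnegative and vanishes at $v=0$. Near gear $j$ it still
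equals $n_j^{-2}V(n_jO_{n_j\phi}v)$. Hence Lemmas~\ref{lem:admissible}
and~\ref{lem:reduced} are unchanged.

We check (a)--(e) of Lemma~\ref{lem:scales}. The binary logarithm of $s_j/a_j$ is now
$j^2-5j-\log_2N$ plus a constant. It is convex in $j$, with increments $2j-6$. This
gives $J^2\asymp\ell$, the bounds on $s_J$ in (b), and
$s_{J-2}/a_{J-2}\le2^{8-2J}\ell$, hence (c). Since $s_j=4^{-j}\gamma$, the rest of (b)
and (d) are immediate. Both inequalities in~\eqref{eq:time} still hold. They give (e)
and
\[
 t_N\le CN2^{J^2+2J}\le CN^2\ell\,2^{11J}\le N^2e^{C\sqrt\ell},
\]
so that $k_N\le N^4$. Lemmas~\ref{lem:noslip} and~\ref{lem:motor} and
Section~\ref{sec:conclusion} use the sequence $(n_j)$ only through $n_j\ge1$ and
(a)--(e). They therefore apply as written.
\end{proof}

\begin{remark}
For smooth activations, $0<\lambda<\lambda_c$ and flows with $\Ex(\bar\mu_t)\to0$,
Proposition~\ref{prop:horizon} and Theorem~\ref{thm:smooth} place the exponent of the
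worst-case horizon for the predictions between $1$ and $2$. We do not determine it,
and the construction does not cover analytic activations.
\end{remark}

\end{document}
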